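\documentclass[10pt]{amsart}

\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{url,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\vol}{Vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}

\numberwithin{equation}{section}

\begin{document}

\title[Deviations of the distance between random points in convex bodies]{Lower bounds for the deviations of the distance between two random points in convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how light the tails of the Euclidean distance between two independent uniform points in an $n$-dimensional convex body can be, when the distance is normalised by its root mean square. For the lower tail, we prove that no sequence of convex bodies has a larger exponential rate than the Euclidean balls. For the upper tail, we construct permutation-invariant convex bodies whose rate is strictly larger than that of the balls wherever the latter is positive and finite. Their diameter is asymptotically $\pi/\sqrt6$ times their mean distance, compared with $\sqrt2$ for the balls. We show that $\pi/\sqrt6=1.282\ldots$ is asymptotically optimal among permutation-invariant convex bodies, and that no convex body in any dimension goes below $\sqrt{8/5}=1.264\ldots$. In particular, in all large dimensions the supremum of the ratio of mean distance to diameter over convex bodies lies between $0.7796$ and $0.7906$.
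\end{abstract}

\maketitle

\section{Introduction, notation and results}
\label{section1}

A recurring theme of Asymptotic Geometric Analysis is that geometric quantities attached to random points in a high-dimensional convex body are almost constant. Their typical fluctuations are often Gaussian, while their large deviations retain information on the shape of the body.

For the distance between two independent uniform points, this line of research goes back to Hammersley \cite{H} and Lord \cite{L}, who considered the rotation-invariant case. Recently, Alonso-Guti\'errez, Mart\'in Go\~ni and Prochno \cite{AMP} obtained central limit theorems and large deviation principles (LDPs) for this distance in all the $l_p^n$-balls $B_p^n$ and on their boundaries. Their LDPs have speed $n$ if $2\leq p\leq\infty$. If $1\leq p<2$, the speed is $n^{p/2}$ and the rate function is infinite to the left of the typical value.

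The upper deviations are tied to an extremal problem, since they stop at the diameter: how large can the mean distance be in a convex body of given diameter? Burgstaller and Pillichshammer \cite{BP} bounded the ratio of the two by a constant of the form $1-\frac5{8n}+O(n^{-2})$. Bonnet, Gusakova, Th\"ale and Zaporozhets \cite{BGTZ} remarked that this bound appears to be far from optimal, and improved it for $n\leq4$. We know of no earlier bound on this ratio that stays away from $1$. For the Euclidean ball the ratio tends to $1/\sqrt2$.

In this paper we ask how much the concentration found in \cite{AMP} can be improved if $B_p^n$ is replaced by an arbitrary convex body. We answer this completely, at the exponential scale, for the lower tail. For the range of the upper deviations, we find the exact asymptotic answer among permutation-invariant bodies, and the answer up to $1.4\%$ among all convex bodies.

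Let $K\subset\R^n$ be a convex body, and let $X,Y$ be independent and uniformly distributed in $K$. We write
\[
\Delta(K):=\bigl(\E\|X-Y\|_2^2\bigr)^{1/2},\qquad
D_K:=\frac{\|X-Y\|_2}{\Delta(K)},\qquad
\delta(K):=\frac{\diam K}{\Delta(K)}.
\]
Thus $\E D_K^2=1$ and $0\leq D_K\leq\delta(K)$. No assumption is made on the position of $K$; in particular, $K$ need not be isotropic. The benchmark is the rate function of the Euclidean balls (see Lemma~\ref{LemBall}),
\[
J(z):=-\frac12\log\bigl(z^2(2-z^2)\bigr)=-\frac12\log\bigl(1-(z^2-1)^2\bigr),\qquad 0<z<\sqrt2 .
\]

\subsection{Lower deviations}

Our first result says that the lower tail of the ball cannot be improved.

\begin{theorem}
\label{ThmLower}
For every $n\in\N$, every convex body $K\subset\R^n$ and every $0<z\leq1$,
\[
\P(D_K\leq z)\geq\frac{z^2}{5n}\,e^{-nJ(z)}.
\]
The exponential rate $J(z)$ is attained by $B_2^n$ as $n\to\infty$.
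\end{theorem}

In particular, among the $l_p^n$-balls the lower-tail rate of the normalised distance is largest at $p=2$. For $p<2$, the lower deviations, which have infinite rate in \cite{AMP}, have a finite rate at speed $n$.

\subsection{Upper deviations}

One might expect the ball to be extremal for the upper tail too. Our main example shows that this is false at every level. It is obtained by removing a negligible part of the volume of the positive part of an $l_1^n$-ball. Put
\[
S_n:=nB_1^n\cap[0,\infty)^n,\qquad
q_i:=\sum_{j=n-i+1}^n\frac1j\quad(1\leq i\leq n).
\]
Let $P_n$ be the convex hull of all the coordinate permutations of $q=(q_1,\ldots,q_n)$, and define the \emph{trimmed simplex}
\begin{equation}
M_n:=S_n\cap\bigl(P_n+n^{1/4}B_2^n\bigr).
\label{EqTrimmed}
\end{equation}

\begin{theorem}
\label{ThmExample}
As $n\to\infty$, we have $\E D_{M_n}\to1$ and
\[
\delta(M_n)\longrightarrow\frac{\pi}{\sqrt6}=1.2825\ldots
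\]
Moreover, for every $1<z<\sqrt2$, with $r=z^2-1$,
\[
\limsup_{n\to\infty}\frac1n\log\P(D_{M_n}\geq z)
\leq\log(1-r^2)-\int_0^\infty\log(1-r+rx)\,e^{-x}\,dx<-J(z).
\]
\end{theorem}

We call a convex body \emph{permutation-invariant} if it is preserved by all permutations of the coordinates. This class contains the $l_p^n$-balls, as well as $S_n$ and $M_n$. Within it, the constant in Theorem~\ref{ThmExample} is optimal.

\begin{theorem}
\label{ThmPermutation}
Let $K_n\subset\R^n$, $n\in\N$, be permutation-invariant convex bodies. Then,
\[
\liminf_{n\to\infty}\delta(K_n)\geq\frac\pi{\sqrt6}.
\]
Consequently, $\liminf_{n\to\infty}\frac1n\log\P(D_{K_n}\geq z)>-\infty$ for every $z<\pi/\sqrt6$.
\end{theorem}

Dropping all symmetry assumptions can gain very little.

\begin{theorem}
\label{ThmUpper}
For every $n\in\N$ and every convex body $K\subset\R^n$,
\[
\delta(K)\geq\sqrt{\frac85}=1.2649\ldots
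\]
Moreover, for any convex bodies $K_n\subset\R^n$, $n\in\N$, and every $1\leq z<\sqrt{8/5}$,
\[
\liminf_{n\to\infty}\frac1n\log\P(D_{K_n}\geq z)\geq\frac12\log\bigl(1-\rho(z)^2\bigr),
\qquad \rho(z):=2-\sqrt{9-5z^2}.
\]
\end{theorem}

As $z\downarrow1$, the last bound is $-(\frac{25}{16}+o(1))J(z)$. Since $\E\|X-Y\|_2=\Delta(K)\,\E D_K$ and $\E D_K\leq1$, Theorems~\ref{ThmExample}--\ref{ThmUpper} have the following immediate consequence for the problem of \cite{BP,BGTZ}.

\begin{corollary}
\label{CorMean}
Let $\alpha_n$ be the supremum of $\E\|X-Y\|_2/\diam K$ over all convex bodies $K\subset\R^n$, and let $\alpha_n^{\rm perm}\leq\alpha_n$ be the supremum over the permutation-invariant ones. Then,
\[
\lim_{n\to\infty}\alpha_n^{\rm perm}=\frac{\sqrt6}\pi=0.7796\ldots,
\qquad
\sup_{n\in\N}\alpha_n\leq\sqrt{\frac58}=0.7905\ldots
\]
\end{corollary}

We expect that $\alpha_n\to\sqrt6/\pi$, but we have not been able to close this gap.

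\medskip

Section~\ref{section2} lists the known tools that we use. In Section~\ref{section3} we treat the Euclidean ball and compare our statements with earlier ones. Theorems~\ref{ThmLower} and~\ref{ThmUpper}, which concern all convex bodies, are proved in Section~\ref{section4}. The trimmed simplex is studied in Section~\ref{section5}, and its optimality is established in Section~\ref{section6}.

\section{Notation and preliminaries}
\label{section2}

\subsection{General notation}

A convex body is a compact convex set with non-empty interior. We write $\one=(1,\ldots,1)$, and $\gamma$ for the standard Gaussian measure on $\R^n$. For a matrix or a tensor, $\|\cdot\|_2$ is the square root of the sum of the squares of its entries. The letter $C$ denotes absolute constants whose value may change from line to line. The quantile function of a real random variable is the generalised inverse of its distribution function, defined on $(0,1)$.

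\subsection{Probabilistic aspects of convex bodies}
\label{SubsectionLogConcave}

The uniform distribution in a convex body is log-concave. We use the following standard facts, for which we refer to \cite{BGVV}. Products and linear images of log-concave distributions are log-concave. If $W$ is a log-concave random vector, then $t\mapsto\P(\|W\|_2\leq t)$ is log-concave, and Borell's lemma gives
\begin{equation}
\E\|W\|_2^4\leq C\bigl(\E\|W\|_2^2\bigr)^2.
\label{EqBorell}
\end{equation}
If $F$ is the distribution function of a log-concave density on $\R$, then $F$ and $1-F$ are log-concave. If the variance is $1$, the density is bounded by $C$.

We also need the following Poincar\'e inequality from \cite{K}. Any constant of order $o(n)$ in place of $C\log n$ would suffice for us.

\begin{lemma}[Klartag]
\label{LemPoincare}
Let $W$ be a log-concave random vector in $\R^n$, $n\geq2$, with identity covariance matrix. Then, for every Lipschitz function $f:\R^n\to\R$,
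\[
\Var f(W)\leq C\log n\cdot\E\|\nabla f(W)\|_2^2 .
\]
\end{lemma}

The next two representations are classical. The second one is due to R\'enyi \cite{R}.

\begin{lemma}
\label{LemExponential}
Let $E_1,\ldots,E_{n+1}$ be independent standard exponential random variables, and let $E=(E_1,\ldots,E_n)$. Then,
\begin{itemize}
\item $nE/(E_1+\cdots+E_{n+1})$ is uniformly distributed in $S_n$;
\item the increasing rearrangement $E^\uparrow$ of $E$ has the same distribution as the vector $\bigl(\sum_{j=n-i+1}^nE_j/j\bigr)_{i=1}^n$.
\end{itemize}
\end{lemma}

The quantile function of $E_1$ is $Q_0(u):=-\log(1-u)$. The value of the variance of the logistic distribution gives
\begin{equation}
\int_0^1\bigl(Q_0(u)-Q_0(1-u)\bigr)^2\,du=\int_0^1\log^2\frac u{1-u}\,du=\frac{\pi^2}3 .
\label{EqLogistic}
\end{equation}

\subsection{Gaussian transport}

If $\mu$ is a probability measure on $\R^n$ with finite second moment, there is a $\gamma$-almost everywhere unique gradient of a convex function, $T=\nabla\varphi$, which pushes $\gamma$ forward to $\mu$. It is called the Brenier map of $\mu$. If $\mu_j\to\mu$ weakly and the second moments converge, then the corresponding Brenier maps converge in $L^2(\gamma)$. Indeed, they converge in probability by \cite[Corollary~5.23]{V}, and their $L^2(\gamma)$-norms converge.

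The following lemma combines the regularity theory for Brenier maps (see \cite{CF}) with Caffarelli's contraction theorem \cite{C}, applied to the map and to its inverse.

\begin{lemma}[Caffarelli]
\label{LemCaffarelli}
Let $\mu$ have density $e^{-V}$, where $V$ is smooth on $\R^n$ and $a\,\mathrm{Id}\leq\nabla^2V\leq b\,\mathrm{Id}$ for some $0<a\leq b<\infty$. Then $\varphi$ is smooth and
$b^{-1/2}\,\mathrm{Id}\leq\nabla^2\varphi\leq a^{-1/2}\,\mathrm{Id}$.
\end{lemma}

Every $T\in L^2(\gamma;\R^n)$ has an orthogonal expansion $T=\sum_{k\geq0}T_k$, where the coordinates of $T_k$ are linear combinations of Hermite polynomials of total degree $k$. Put $w_k(T):=\int\|T_k\|_2^2\,d\gamma$. If $G,G'$ are jointly Gaussian standard vectors with $\E G_iG_j'=\rho\,\delta_{ij}$, $-1\leq\rho\leq1$, then
\begin{equation}
\E\|T(G)-T(G')\|_2^2=2\sum_{k\geq1}(1-\rho^k)\,w_k(T).
\label{EqMehler}
\end{equation}
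If $T$ is smooth and its derivatives of order at most two belong to $L^2(\gamma)$, then
\begin{equation}
\int\|\nabla T\|_2^2\,d\gamma=\sum_{k\geq1}k\,w_k(T),\qquad
\int\|\nabla^2T\|_2^2\,d\gamma=\sum_{k\geq2}k(k-1)\,w_k(T).
\label{EqHermite}
\end{equation}

\section{Previous results and comparison}
\label{section3}

We begin with the Euclidean ball. The next lemma can be read off from Hammersley's formula for the density of the distance \cite{H}, and we include the short argument.

\begin{lemma}
\label{LemBall}
We have $\frac1n\log\P(D_{B_2^n}\leq z)\to-J(z)$ for $0<z\leq1$, and $\frac1n\log\P(D_{B_2^n}\geq z)\to-J(z)$ for $1\leq z<\sqrt2$.
\end{lemma}

\begin{proof}
The density of $\|X-Y\|_2$ at $t\in(0,2)$ is
\[
f_n(t)=nt^{n-1}\frac{\vol\bigl(B_2^n\cap(B_2^n+te_1)\bigr)}{\vol(B_2^n)}.
\]
The intersection is contained in a ball of radius $\sqrt{1-t^2/4}$, and it contains a cone of height $1-t/2$ over an $(n-1)$-dimensional ball of that radius. Hence, with $g(t):=t\sqrt{1-t^2/4}$, we have $f_n\leq ng^{n-1}$, and $\frac1n\log f_n\to\log g$ locally uniformly on $(0,2)$. The function $g$ increases on $(0,\sqrt2]$ and decreases on $[\sqrt2,2)$. Since $\Delta(B_2^n)^2=2n/(n+2)\to2$ and $\log g(\sqrt2z)=-J(z)$, both limits follow.
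\end{proof}

The function $J$ also appears in a theorem of Arias-de-Reyna, Ball and Villa \cite{ABV}, which bounds the lower tail from \emph{above} when $K$ is centrally symmetric and the distance is measured in the norm of $K$. Theorem~\ref{ThmLower} is an inequality in the opposite direction for the Euclidean distance.

The next observation explains the role of $\delta(K)$. Deviations beyond $\delta(K)$ are impossible, while all smaller ones have at least exponentially small probability.

\begin{lemma}
\label{LemRange}
For every convex body $K\subset\R^n$ and every $0<z<\delta(K)$,
\[
\P(D_K\geq z)\geq\frac12\left(1-\frac z{\delta(K)}\right)^{2n}.
\]
\end{lemma}

\begin{proof}
Take $a,b\in K$ with $\|a-b\|_2=\diam K$, and put $\lambda=1-z/\delta(K)$. With probability $\lambda^{2n}$ we have $X\in(1-\lambda)a+\lambda K$ and $Y\in(1-\lambda)b+\lambda K$. Conditionally on this event, the distribution of $X-Y$ is symmetric about $(1-\lambda)(a-b)$. Thus $\|X-Y\|_2\geq(1-\lambda)\diam K=z\Delta(K)$ with conditional probability at least $1/2$.
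\end{proof}

If $K=-K$, then $\Delta(K)^2=2\E\|X\|_2^2\leq\frac12(\diam K)^2$, so that $\delta(K)\geq\sqrt2$. Therefore, the short range of deviations in Theorem~\ref{ThmExample} cannot occur for $l_p^n$-balls or for any other centrally symmetric bodies. Without convexity, on the other hand, the ratio $\delta$ can tend to $1$, as is shown by a union of small balls centred at the vertices of a regular simplex.

The bounds of \cite{BP} and \cite[Corollary~3]{BGTZ} are, respectively,
\[
\alpha_n\leq\sqrt{\frac{2n}{\pi(n+1)}}\,\frac{2^{n-2}\Gamma(n/2)^2}{\Gamma(n-1/2)}
\qquad\text{and}\qquad
\alpha_n\leq\frac{\sqrt\pi}3\,\frac{\Gamma((n+1)/2)}{\Gamma(n/2)}.
\]
Both right-hand sides increase with $n$ and exceed $0.88$ at $n=5$, so Corollary~\ref{CorMean} improves on them for every $n\geq5$.

Finally, one may try to bound $\delta(K)$ through the volume. If $K$ is isotropic with isotropic constant $L_K$, the isodiametric inequality gives $\delta(K)\geq(1-o(1))/(\sqrt{\pi e}\,L_K)$. The constants $L_K$ are bounded by the slicing theorem \cite{KL}. However, even the sharp bound $L_K\leq1/e+o(1)$ announced in \cite{O} leads only to $\sqrt{e/\pi}<1$, which is weaker than the trivial estimate $\delta(K)\geq1$.

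\section{Lower bounds for all convex bodies}
\label{section4}

In this section we prove Theorems~\ref{ThmLower} and~\ref{ThmUpper}. For the lower tail we estimate a Laplace transform and invert the estimate by log-concavity. For the upper tail we transport two negatively correlated Gaussian vectors to the body.

\subsection{The lower tail}

The first step does not use convexity, and rests on the classical device of exploiting the positive definiteness of the Gaussian kernel. It is closely related, by duality, to the Gaussian extremal inequality for self-couplings of Zou, Chen, \"Ozg\"ur and Wang \cite{ZCOW}.

\begin{lemma}
\label{LemLaplace}
For every convex body $K\subset\R^n$, every $\tau>0$ and every $0<z<\sqrt2$,
\[
\E e^{-\tau D_K^2}\geq e^{-\tau z^2-nJ(z)}.
\]
\end{lemma}

\begin{proof}
We may assume that $\E X=0$ and $\Delta(K)=1$, so that $\E\|X\|_2^2=1/2$. Put $t=2\tau$ and $h(w):=\E e^{-t\|X-w\|_2^2}$. The identity
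\[
e^{-\tau\|x-y\|_2^2}=\left(\frac{2t}\pi\right)^{n/2}\int_{\R^n}e^{-t\|x-w\|_2^2-t\|y-w\|_2^2}\,dw
\]
gives $\E e^{-\tau D_K^2}=(2t/\pi)^{n/2}\int h^2$. For $s>0$, the Cauchy--Schwarz inequality, a Gaussian integration and Jensen's inequality yield
\begin{align*}
\E e^{-\tau D_K^2}
&\geq\left(\frac{2t}\pi\right)^{n/2}\left(\frac{2s}\pi\right)^{n/2}
\left(\int_{\R^n}h(w)e^{-s\|w\|_2^2}\,dw\right)^2\\
&=\left(\frac{4ts}{(t+s)^2}\right)^{n/2}\left(\E e^{-\frac{ts}{t+s}\|X\|_2^2}\right)^2
\geq\left(\frac{4ts}{(t+s)^2}\right)^{n/2}e^{-\frac{ts}{t+s}}.
\end{align*}
Choose $s$ such that $2s/(t+s)=z^2$. Then $4ts/(t+s)^2=z^2(2-z^2)$ and $ts/(t+s)=\tau z^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmLower}]
Let $F(u):=\P(D_K^2\leq u)$, which is positive for $u>0$. The function $t\mapsto\log\P(D_K\leq t)$ is concave and non-decreasing, and the square root is concave. Hence $\log F$ is concave and non-decreasing, and there is $\beta\geq0$ such that
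\begin{equation}
F(u)\leq F(z^2)\,e^{\beta(u-z^2)},\qquad u>0.
\label{EqTangent}
\end{equation}
The density of $X-Y$ is even and log-concave, so it does not increase along rays from the origin. Therefore $F(u)\geq(u/z^2)^{n/2}F(z^2)$ for $u<z^2$. Comparing with \eqref{EqTangent} and letting $u\uparrow z^2$, we obtain $\beta\leq n/(2z^2)$.

Now apply Lemma~\ref{LemLaplace} with $\tau=\beta+1$. By \eqref{EqTangent},
\[
e^{-(\beta+1)z^2-nJ(z)}\leq\E e^{-\tau D_K^2}=\tau\int_0^\infty e^{-\tau u}F(u)\,du\leq(\beta+1)\,e^{-\beta z^2}F(z^2).
\]
Since $z\leq1$, we have $\beta+1\leq3n/(2z^2)$, and thus
\[
F(z^2)\geq\frac{2z^2}{3en}\,e^{-nJ(z)}\geq\frac{z^2}{5n}\,e^{-nJ(z)}.
\]
The assertion about $B_2^n$ is Lemma~\ref{LemBall}.
\end{proof}

\subsection{The upper tail}

We show that the linear part of the Brenier map of a log-concave measure carries at least four fifths of its variance. The method is not ours. Integrating the twice differentiated Monge--Amp\`ere equation against functions of the Hessian goes back at least to Kolesnikov \cite{Ko}. Chen and Klartag \cite{CK} combined it with a pointwise inequality for the third derivatives in the setting of moment measures, and arguments of this kind with a Gaussian source are used for the slicing problem in \cite{O} and by Kipp and Milman \cite{KM}. We give the computation in full, because we need the explicit constant and cannot change the position of the body.

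\begin{lemma}
\label{LemChaos}
Let $T$ be the Brenier map of a probability measure $\mu$ on $\R^n$ with a log-concave density. Then,
\[
w_1(T)\geq\frac45\sum_{k\geq1}w_k(T).
\]
\end{lemma}

\begin{proof}
Convolve $\mu$ with the Gaussian measure of covariance $\varepsilon\,\mathrm{Id}$, multiply the resulting density by $e^{-\varepsilon\|x\|_2^2/2}$ and normalise. This gives a density $e^{-V}$ with $V$ smooth and $\varepsilon\,\mathrm{Id}\leq\nabla^2V\leq(\varepsilon+\varepsilon^{-1})\,\mathrm{Id}$. As $\varepsilon\downarrow0$, these measures converge to $\mu$ weakly and with their second moments. The claimed inequality is preserved under convergence in $L^2(\gamma)$, so we may assume that Lemma~\ref{LemCaffarelli} applies to $\mu$.

Write $T=\nabla\varphi$ and $H=\nabla^2\varphi$, and let $H^{ab}$ be the entries of $H^{-1}$. Subscripts on $\varphi$ and $V$ denote partial derivatives, the derivatives of $V$ are evaluated at $T(x)$, and repeated indices are summed. The change of variables formula reads
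\[
V(T(x))=\frac12\|x\|_2^2+\log\det H(x)+\frac n2\log(2\pi).
\]
Differentiating it once and twice, we obtain
\begin{align}
V_b\varphi_{bi}&=x_i+H^{ab}\varphi_{abi},\label{EqFirstDerivative}\\
\bigl(H(\nabla^2V)H\bigr)_{ij}+V_b\varphi_{bij}&=\delta_{ij}+H^{ab}\varphi_{abij}-B_{ij},\label{EqSecondDerivative}
\end{align}
where $B_{ij}:=\tr\bigl(H^{-1}(\partial_iH)H^{-1}(\partial_jH)\bigr)$. Define $Lu:=H^{ab}\partial_a\partial_bu-V_b\partial_bu$. Letting $L$ act entrywise, \eqref{EqSecondDerivative} and the convexity of $V$ give
\begin{equation}
LH=H(\nabla^2V)H+B-\mathrm{Id}\geq B-\mathrm{Id}.
\label{EqLH}
\end{equation}
Since $\partial_aH^{ab}=-H^{ac}\varphi_{acd}H^{db}$, equation \eqref{EqFirstDerivative} shows that $\partial_aH^{ab}-x_aH^{ab}=-V_b$. Thus $Lu=(\partial_a-x_a)(H^{ab}\partial_bu)$, and
\[
\int v\,Lu\,d\gamma=-\int H^{ab}\,\partial_av\,\partial_bu\,d\gamma
\]
whenever $u,v$ are smooth and $v$ has compact support.

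Let $\chi_R:\R^n\to[0,1]$ be smooth, compactly supported, equal to $1$ on $RB_2^n$, and such that $\|\nabla\chi_R\|_2\leq1/R$. We multiply \eqref{EqLH} by the positive semidefinite matrix $\chi_R^2H^2$, take the trace and integrate by parts. This gives
\begin{align}
&\int\chi_R^2\Bigl[\tr(H^2B)+H^{ab}\tr\bigl(\partial_a(H^2)\,\partial_bH\bigr)\Bigr]d\gamma\notag\\
&\qquad\leq\int\|H\|_2^2\,d\gamma-2\int\chi_R\,(\partial_a\chi_R)\,H^{ab}\tr(H^2\partial_bH)\,d\gamma .
\label{EqTested}
\end{align}
At a fixed point, choose orthonormal coordinates in which $H$ is diagonal, with eigenvalues $\lambda_1,\ldots,\lambda_n>0$. The expression in square brackets equals
\[
\sum_{a,i,j=1}^n\left(\frac{\lambda_a^2}{\lambda_i\lambda_j}+\frac{\lambda_i}{\lambda_a}+\frac{\lambda_j}{\lambda_a}\right)\varphi_{aij}^2\geq3\,\|\nabla^3\varphi\|_2^2,
\]
because the three fractions have product $1$. Put $N_R^2:=\int\chi_R^2\|\nabla^3\varphi\|_2^2\,d\gamma<\infty$. As $H$ and $H^{-1}$ are bounded, \eqref{EqTested} implies
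\[
3N_R^2\leq\int\|H\|_2^2\,d\gamma+\frac{C_\mu}{R}\,N_R,
\]
with $C_\mu$ independent of $R$. Letting $R\to\infty$ and using Fatou's lemma, we conclude that $3\int\|\nabla^2T\|_2^2\,d\gamma\leq\int\|\nabla T\|_2^2\,d\gamma$. By \eqref{EqHermite}, this means that
\[
w_1(T)\geq\sum_{k\geq2}k(3k-4)\,w_k(T)\geq4\sum_{k\geq2}w_k(T).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmUpper}]
Let $T$ be the Brenier map of the uniform distribution in $K$. By \eqref{EqMehler} with $\rho=0$, the numbers $\bar w_k:=2w_k(T)/\Delta(K)^2$, $k\geq1$, have sum $1$, and Lemma~\ref{LemChaos} gives $\bar w_1\geq4/5$. For $0\leq\rho\leq1$, let $\Q_\rho$ be the distribution of a pair $(G,G')$ of jointly Gaussian standard vectors with $\E G_iG_j'=-\rho\,\delta_{ij}$, and put
\[
D:=\|T(G)-T(G')\|_2/\Delta(K).
\]
Under $\Q_0$, the variable $D$ has the distribution of $D_K$. By \eqref{EqMehler},
\begin{equation}
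\E_{\Q_\rho}D^2=1-\sum_{k\geq1}(-\rho)^k\bar w_k
\geq1+\rho\bar w_1-\rho^2(1-\bar w_1)\geq1+\frac45\rho-\frac15\rho^2.
\label{EqTiltedMean}
\end{equation}
Both $T(G)$ and $T(G')$ lie in $K$ almost surely, so $D\leq\delta(K)$. Taking $\rho=1$ proves that $\delta(K)^2\geq8/5$.

\medskip

Now let $K=K_n$ and $1\leq z<\sqrt{8/5}$. The right-hand side of \eqref{EqTiltedMean} is strictly increasing on $[0,1]$ and equals $z^2$ at $\rho(z)<1$. Fix $\rho\in(\rho(z),1)$. There is $\eta>0$, independent of $n$, such that
\[
z^2+\eta\leq\E_{\Q_\rho}D^2\leq z^2+\bigl(\E_{\Q_\rho}D^4\bigr)^{1/2}\,\Q_\rho(D\geq z)^{1/2}.
\]
By the triangle inequality and \eqref{EqBorell},
\[
\E_{\Q_\rho}D^4\leq16\,\E\|X-\E X\|_2^4/\Delta(K)^4\leq C.
\]
Hence $\Q_\rho(D\geq z)\geq\eta^2/C$ for all $n$.

Under $\Q_\rho$, the variable $\ell_n:=\log(d\Q_\rho/d\Q_0)$ is a sum of $n$ independent copies of an integrable random variable with mean $m:=-\frac12\log(1-\rho^2)$. For $\varepsilon>0$, the law of large numbers gives $\Q_\rho(\ell_n>n(m+\varepsilon))\to0$. Therefore,
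\begin{align*}
\P(D_{K_n}\geq z)=\Q_0(D\geq z)
&\geq e^{-n(m+\varepsilon)}\,\Q_\rho\bigl(D\geq z,\ \ell_n\leq n(m+\varepsilon)\bigr)\\
&\geq e^{-n(m+\varepsilon)}\left(\frac{\eta^2}C-o(1)\right).
\end{align*}
We take logarithms, divide by $n$ and let $n\to\infty$. Letting $\varepsilon\downarrow0$ and $\rho\downarrow\rho(z)$ completes the proof.
\end{proof}

\section{Upper deviations in the trimmed simplex}
\label{section5}

In this section we prove Theorem~\ref{ThmExample}. A typical point of $S_n$ is close to a permutation of $q$, so the trimming in \eqref{EqTrimmed} does not change the typical distance. It does, however, reduce the diameter from order $n$ to order $\sqrt n$. We write $h_n:=\sum_{j=1}^n1/j$.

\begin{lemma}
\label{LemTrimmed}
The following statements hold.
\begin{enumerate}
\item[(i)] $P_n\subset M_n\subset\one+(\sqrt n+n^{1/4})B_2^n$.
\item[(ii)] The step functions $u\mapsto q_{\lceil nu\rceil}$ converge to $Q_0$ in $L^2(0,1)$.
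\item[(iii)] $\vol(M_n)/\vol(S_n)\to1$.
\item[(iv)] $\Delta(M_n)^2/n\to2$ and $\E D_{M_n}\to1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the notation of Lemma~\ref{LemExponential}. R\'enyi's representation gives $\E E^\uparrow=q$ and
\begin{equation}
\E\|E^\uparrow-q\|_2^2=\sum_{i=1}^n\sum_{j=n-i+1}^n\frac1{j^2}=h_n .
\label{EqRigidity}
\end{equation}
Consequently,
\[
\langle q,\one\rangle=n,\qquad\|q\|_2^2=\E\|E\|_2^2-h_n=2n-h_n,\qquad\|q-\one\|_2^2=n-h_n .
\]
Thus all the vertices of $P_n$ belong to $S_n\cap(\one+\sqrt nB_2^n)$, which proves (i). The step functions in (ii) converge pointwise to $Q_0$, and their squared norms $2-h_n/n$ converge to $\int_0^1Q_0^2=2$. This proves (ii).

Let $Z:=nE/(E_1+\cdots+E_{n+1})$, which is uniform in $S_n$. By the central limit theorem and the law of large numbers,
\[
\|Z-E\|_2=\sqrt n\left|\frac n{E_1+\cdots+E_{n+1}}-1\right|\cdot\frac{\|E\|_2}{\sqrt n}
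\]
is bounded in probability. Together with \eqref{EqRigidity} and Markov's inequality, this shows that $Z$ is within distance $n^{1/4}$ of a vertex of $P_n$ with probability tending to $1$. This proves (iii).

If $(Z',E')$ is an independent copy of $(Z,E)$, then $\|E-E'\|_2^2/n\to2$ in probability, and hence $\|Z-Z'\|_2^2/n\to2$ in probability. By (iii), the same holds for two independent uniform points $X,Y$ in $M_n$. By (i), the variables $\|X-Y\|_2/\sqrt n$ are uniformly bounded. Their first two moments therefore converge to $\sqrt2$ and $2$, which proves (iv).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmExample}]
The diameter of $P_n$ is attained at two vertices. By the rearrangement inequality, we may take these to be $q$ and its reversal. Lemma~\ref{LemTrimmed}(ii) and \eqref{EqLogistic} give
\[
\frac{(\diam P_n)^2}n=\frac1n\sum_{i=1}^n(q_i-q_{n+1-i})^2\longrightarrow\frac{\pi^2}3 .
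\]
Since $\diam P_n\leq\diam M_n\leq\diam P_n+2n^{1/4}$, Lemma~\ref{LemTrimmed}(iv) yields $\delta(M_n)^2\to\pi^2/6$.

\medskip

We turn to the upper tail. Fix $1<z<\sqrt2$ and $r=z^2-1\in(0,1)$, and let $X,Y$ be independent and uniform in $M_n$. All the error terms below are deterministic. By parts (i) and (iv) of Lemma~\ref{LemTrimmed}, on the event $\{D_{M_n}\geq z\}$ we have
\[
\langle X-\one,Y-\one\rangle=\frac12\bigl(\|X-\one\|_2^2+\|Y-\one\|_2^2-\|X-Y\|_2^2\bigr)\leq-rn+o(n).
\]
The vector $a:=\one+r(X-\one)$ has coordinates $a_i\geq1-r>0$. Since $\langle X,\one\rangle\leq n$ and $\langle Y,\one\rangle\leq n$, on the same event
\[
\langle a,Y\rangle=\langle\one,Y\rangle+r\langle X-\one,Y-\one\rangle+r\langle X-\one,\one\rangle\leq ns_n,
\]
where $s_n\to1-r^2$. The simplex $\{y\in[0,\infty)^n:\langle a,y\rangle\leq ns_n\}$ has volume $s_n^n\vol(S_n)/\prod_ia_i$. Conditioning on $X$, we obtain
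\begin{equation}
\P(D_{M_n}\geq z)\leq\frac{\vol(S_n)}{\vol(M_n)}\,s_n^n\,\exp\Bigl(-\min_{x\in M_n}\Psi(x)\Bigr),
\label{EqSimplexBound}
\end{equation}
where $\Psi(x):=\sum_{i=1}^nf(x_i)$ and $f(t):=\log(1-r+rt)$.

The function $\Psi$ is concave and permutation-invariant on $[0,\infty)^n$, so $\Psi\geq\Psi(q)$ on $P_n$. It is also Lipschitz on $[0,\infty)^n$ with constant $\sqrt n\,r/(1-r)$. Hence
\[
\min_{x\in M_n}\Psi(x)\geq\Psi(q)-\frac r{1-r}\,n^{3/4}=n\,\E f(E_1)+o(n),
\]
where we used Lemma~\ref{LemTrimmed}(ii) and the fact that $f$ is Lipschitz on $[0,\infty)$. Inserting this in \eqref{EqSimplexBound} and using Lemma~\ref{LemTrimmed}(iii), we arrive at
\[
\limsup_{n\to\infty}\frac1n\log\P(D_{M_n}\geq z)\leq\log(1-r^2)-\E f(E_1).
\]

Since $-J(z)=\frac12\log(1-r^2)$, it remains to show that $\E f(E_1)>\frac12\log(1-r^2)$. Let $p$ be the polynomial of degree at most two with $p(0)=f(0)$, $p(2)=f(2)$ and $p'(2)=f'(2)$. By the remainder formula for Hermite interpolation, for every $t>0$ there is $\zeta>0$ such that
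\[
f(t)-p(t)=\frac{f'''(\zeta)}6\,t(t-2)^2 .
\]
As $f'''>0$, this is positive for $t\neq2$. The first two moments of $E_1$ agree with those of the uniform distribution on $\{0,2\}$. Therefore,
\[
\E f(E_1)>\E p(E_1)=\frac{f(0)+f(2)}2=\frac12\log(1-r^2).\qedhere
\]
\end{proof}

\section{The sharp bound for permutation-invariant bodies}
\label{section6}

In this section we prove Theorem~\ref{ThmPermutation}. To find two distant points in a permutation-invariant body, we take two random points and sort their coordinates in opposite orders. This reduces the problem to a sharp inequality on the real line.

It is classical that the smallest possible correlation between two exponential random variables is $1-\pi^2/6$ (see \cite{M}). The next lemma says that every log-concave distribution admits a correlation at least as negative.

\begin{lemma}
\label{LemAntithetic}
Let $\xi$ be a real random variable with a log-concave density and quantile function $Q$. Then,
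\[
\int_0^1\bigl(Q(u)-Q(1-u)\bigr)^2\,du\geq\frac{\pi^2}3\Var\xi ,
\]
with equality if $\xi$ is exponential.
\end{lemma}

\begin{proof}
Let $f$ and $F$ be the density and the distribution function of $\xi$. The function $Q$ is continuously differentiable, with $Q'=1/f(Q)$. Since $1-F$ and $F$ are log-concave, $(1-u)Q'(u)$ is non-increasing and $uQ'(u)$ is non-decreasing. Put $R(s):=Q((1+s)/2)$. Then, on $(-1,1)$,
\begin{equation}
(1-s)R'(s)\ \text{ is non-increasing},\qquad(1+s)R'(s)\ \text{ is non-decreasing}.
\label{EqMonotone}
\end{equation}
For $0\leq s<1$, define
\begin{gather*}
a(s):=\frac{R(s)-R(-s)}2,\qquad b(s):=\frac{R(s)+R(-s)}2,\\
m(s):=(1-s)\max\{R'(s),R'(-s)\}.
\end{gather*}
By \eqref{EqMonotone}, $m$ is the maximum of two non-increasing functions, so it is non-increasing and bounded. Comparing the values at $-s$ and $s$ in \eqref{EqMonotone}, we also get $(1+s)\min\{R'(s),R'(-s)\}\geq m(s)$. Since $2a'(s)=R'(s)+R'(-s)$ and $2b'(s)=R'(s)-R'(-s)$, it follows that
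\begin{equation}
a'(s)\geq\frac{m(s)}{1-s^2},\qquad|b'(s)|\leq\frac{s\,m(s)}{1-s^2}.
\label{EqOddEven}
\end{equation}

Put $\mathcal A:=\int_0^1a^2$ and $\mathcal B:=\int_0^1b^2-\bigl(\int_0^1b\bigr)^2$. The integral in the statement equals $4\mathcal A$, and $\Var\xi=\mathcal A+\mathcal B$. Let $\nu$ be the measure on $\{0<s<t<1\}$ with density $2/\bigl((1-s^2)(1+t)\bigr)$. Using $a(0)=0$, Fubini's theorem and \eqref{EqOddEven}, we obtain
\begin{align}
\mathcal A&=2\iint_{0<s<t<1}(1-t)\,a'(s)a'(t)\,ds\,dt\geq\int m(s)m(t)\,d\nu,\label{EqA}\\
\mathcal B&=2\iint_{0<s<t<1}s(1-t)\,b'(s)b'(t)\,ds\,dt\leq\int s^2t\,m(s)m(t)\,d\nu.\label{EqB}
\end{align}
For the standard exponential distribution we have $R'(s)=1/(1-s)$ and $m\equiv1$, and equality holds in \eqref{EqA} and \eqref{EqB}. By \eqref{EqLogistic}, this shows that
\[
\int1\,d\nu=\frac{\pi^2}{12},\qquad\int s^2t\,d\nu=1-\frac{\pi^2}{12}.
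\]

Let $(\mathsf s,\mathsf t)$ have distribution $\frac{12}{\pi^2}\nu$. Given $\mathsf t$, the density of $\mathsf s$ is proportional to $1/(1-s^2)$ on $(0,\mathsf t)$. We may therefore write $\mathsf s=\tanh(U\artanh\mathsf t)$, where $U$ is uniform on $(0,1)$ and independent of $\mathsf t$. As functions of the independent variables $U$ and $\mathsf t$, the quantity $\mathsf s^2\mathsf t$ is increasing in each variable, and $m(\mathsf s)m(\mathsf t)$ is non-increasing in each variable. Chebyshev's integral inequality, applied first in $U$ and then in $\mathsf t$, shows that their covariance is non-positive. That is,
\[
\int s^2t\,m(s)m(t)\,d\nu\leq\left(\frac{12}{\pi^2}-1\right)\int m(s)m(t)\,d\nu .
\]
By \eqref{EqA} and \eqref{EqB}, we conclude that $\Var\xi=\mathcal A+\mathcal B\leq\frac{12}{\pi^2}\mathcal A$, as claimed. The equality for exponential variables is \eqref{EqLogistic}.
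\end{proof}

We next show that the sorted coordinates of a permutation-invariant log-concave vector are almost deterministic. For $x\in\R^n$, let $x^\uparrow$ and $x^\downarrow$ be its increasing and decreasing rearrangements, and let $\widehat Q_x(u):=x^\uparrow_{\lceil nu\rceil}$ be the quantile function of the empirical distribution of its coordinates.

\begin{lemma}
\label{LemEmpirical}
There is a sequence $\varepsilon_n\to0$ with the following property. Let $n\geq3$, and let $Z$ be a log-concave random vector in the hyperplane $\one^\perp\subset\R^n$ whose distribution is permutation-invariant, with $\E Z_1^2=1$. If $Q$ is the quantile function of $Z_1$, then
\[
\E\int_0^1\bigl(\widehat Q_Z(u)-Q(u)\bigr)^2\,du\leq\varepsilon_n^2 .
\]
\end{lemma}

\begin{proof}
By symmetry, $\E Z=0$ and the covariance of $Z$ is $\frac n{n-1}$ times the identity on $\one^\perp$. Let $F$ be the distribution function of $Z_1$, and let $\widehat F$ be the empirical distribution function of the coordinates of $Z$. Fix $t\in\R$ and $\eta>0$. Let $g$ be equal to $1$ on $(-\infty,t]$, equal to $0$ on $[t+\eta,\infty)$, and affine in between. The function $x\mapsto\frac1n\sum_ig(x_i)$ is Lipschitz with constant $1/(\eta\sqrt n)$, so Lemma~\ref{LemPoincare} gives
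\[
\Var\left(\frac1n\sum_{i=1}^ng(Z_i)\right)\leq\frac{C\log n}{n\eta^2}.
\]
Since the density of $Z_1$ is bounded by $C$, we have $\P(t<Z_1<t+\eta)\leq C\eta$. Therefore,
\[
\E|\widehat F(t)-F(t)|\leq C\eta+\frac C\eta\sqrt{\frac{\log n}n}\leq C\eta_n,
\]
where we chose $\eta=\eta_n:=(n^{-1}\log n)^{1/4}$. We also have
\[
\E|\widehat F(t)-F(t)|\leq2\min\{F(t),1-F(t)\}\leq2t^{-2}.
\]
Hence
\[
\E\int_0^1|\widehat Q_Z-Q|\,du=\E\int_\R|\widehat F-F|\,dt\leq\int_\R\min\{C\eta_n,2t^{-2}\}\,dt\leq C\sqrt{\eta_n}.
\]
On the other hand, $\E\int_0^1\widehat Q_Z^4=\int_0^1Q^4=\E Z_1^4\leq C$ by \eqref{EqBorell}. H\"older's inequality now gives
\[
\E\int_0^1|\widehat Q_Z-Q|^2\leq\left(\E\int_0^1|\widehat Q_Z-Q|\right)^{2/3}\left(\E\int_0^1|\widehat Q_Z-Q|^4\right)^{1/3}\leq C\eta_n^{1/3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmPermutation}]
Let $n\geq3$, let $X$ be uniform in $K_n$, and write
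\[
X=A\,\frac{\one}{\sqrt n}+Z,\qquad A\in\R,\quad Z\in\one^\perp .
\]
After dilating $K_n$, we may assume that $\E Z_1^2=1$. Then $Z$ satisfies the assumptions of Lemma~\ref{LemEmpirical}, the variables $A$ and $Z_1$ have log-concave densities, and
\[
\Delta(K_n)^2=2(\Var A+n).
\]
Let $Q_A$ and $Q$ be the quantile functions of $A$ and $Z_1$, and let $U$ be uniform on $(0,1)$. We couple $X$ with a second uniform point $X'=A'\one/\sqrt n+Z'$ of $K_n$ by putting $A=Q_A(U)$ and $A'=Q_A(1-U)$, and then sampling $Z$ and $Z'$ from their conditional distributions given $A$ and $A'$, respectively.

By permutation invariance, the points $X^\uparrow$ and $(X')^\downarrow$ belong to $K_n$. Sorting the coordinates does not change $A$ or $A'$. Thus,
\begin{align*}
(\diam K_n)^2&\geq\E\|X^\uparrow-(X')^\downarrow\|_2^2\\
&=\E(A-A')^2+n\,\E\int_0^1\bigl(\widehat Q_Z(u)-\widehat Q_{Z'}(1-u)\bigr)^2\,du .
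\end{align*}
By Lemma~\ref{LemAntithetic}, the first term is at least $\frac{\pi^2}3\Var A$. For the second term, the triangle inequality, Lemma~\ref{LemEmpirical} and Lemma~\ref{LemAntithetic} give
\begin{align*}
\left(\E\int_0^1\bigl(\widehat Q_Z(u)-\widehat Q_{Z'}(1-u)\bigr)^2\,du\right)^{1/2}
&\geq\left(\int_0^1\bigl(Q(u)-Q(1-u)\bigr)^2\,du\right)^{1/2}-2\varepsilon_n\\
&\geq\frac\pi{\sqrt3}-2\varepsilon_n .
\end{align*}
For all large $n$, we conclude that
\[
(\diam K_n)^2\geq\left(\frac\pi{\sqrt3}-2\varepsilon_n\right)^2(\Var A+n),
\]
that is, $\delta(K_n)\geq\pi/\sqrt6-\sqrt2\,\varepsilon_n$. The assertion on the probabilities follows from Lemma~\ref{LemRange}.
\end{proof}

\end{document}
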